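# Differentially Private Range Counting on Shortest Paths of Slightly Reweighted Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privately counting events along all shortest paths of an n-vertex graph can require error $\tilde\Omega(n^{1/4})$, even in planar graphs. This paper shows that a small change of the edge lengths removes this barrier. Given an undirected planar graph with lengths in $[1,W]$, we increase each length by a factor of at most $1+\eta$ and partition the vertices into paths, so that every shortest path of the new metric meets only $\mathrm{poly}(\log(nW)/\eta)$ of them. This gives $\varepsilon$-differentially private range counting with linear storage and error $\mathrm{poly}(\log(nW)/\eta)/\varepsilon$, both along the new shortest paths and in regions bounded by a constant number of them. The new metric also has exact hub labels of size $\mathrm{poly}(\log(nW)/\eta)$. For arbitrary undirected graphs with polynomially bounded lengths, a change by a factor $1+o(1)$ gives error $n^{o(1)}/\varepsilon$ along the new shortest paths.**

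***Index Terms*—range query, differential privacy, planar graphs, shortest paths, hub labels**

## I. Introduction

Sensors in a city record events on its streets and inside its blocks. Planners need totals of these events, while the people who cause them need privacy. The useful totals are seldom over rectangles, because routes and districts follow the street map.

Ghosh, Ding, Sarkar and Gao [13] modelled the map as a planar graph and proposed two kinds of ranges:

- *1D ranges*, which are shortest paths;
- *2D ranges*, which are sets of faces bounded by a few shortest paths.

Their goal was polylogarithmic error. Their approach was to find *canonical paths* such that each shortest path is assembled from few of them and each edge belongs to few of them.

Such paths do not always exist. The analysis in [13] bounds the load of an average edge, whereas privacy depends on the most loaded edge. Bodwin et al. [3] later found weighted planar graphs whose shortest paths have hereditary discrepancy $\tilde\Omega(n^{1/4})$, which forces error of that order. So the polylogarithmic bound stated in [13] cannot hold for all edge lengths.

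The lengths on a map, however, are only estimates of travel cost. This paper proves that every planar graph with polynomially bounded lengths is within one percent, edge by edge, of one for which the goal of [13] is attained.

### A. Related Work

**Private Queries on Shortest Paths.** For fixed lengths, Deng et al. [7] obtained error $\tilde O(n^{1/4})$ under approximate differential privacy. Ashvinkumar et al. [2] obtained it under pure privacy, by writing each shortest path as $\tilde O(\sqrt n)$ pieces of low overlap. These bounds match [3].

**Approximate Shortest Paths.** Thorup's portals [20] give each pair of vertices in a planar graph a nearly shortest route through a few trees of low overlap. Approximate hopsets of low sensitivity do something similar in general graphs [2]. These suffice if one only wants a 1D count along some nearly shortest route for each pair. Their routes may separate and rejoin, and need not be the shortest paths of any metric. Chang and Conroy [6] construct small minors that approximately preserve the distances of a given terminal set.

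**Structure of Road Networks.** Abraham et al. [1] explain small hub labels by low highway dimension, and give a model of road formation in which long roads are faster. Feldmann and Filtser [10] observe that grids have large highway dimension, and relax the definition to approximate paths. Exact distance labels in weighted planar graphs need $\Omega(\sqrt n)$ bits [12]. Closest in spirit to our work, Dorkofikis et al. [8] perturb lengths so that a single shortest path tree has low stretch. Here we must control the exact shortest paths between all pairs at once.

### B. Our Contribution

Let the lengths lie in $[1,W]$, let $0<\eta\le1$, and write $\Lambda=\log(2nW/\eta)$. We increase each length by a factor of at most $1+\eta$, without looking at the private data. The shortest paths of the new metric are unique and have the following properties.

- **Planar graphs.** The vertices can be partitioned into shortest paths, called *roads*, so that every shortest path meets $(\Lambda/\eta)^{O(1)}$ roads (Theorem 3.7). A polynomial dependence on $1/\eta$ is necessary.
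- **Planar range queries.** Both 1D ranges and 2D ranges with $O(1)$ sides have error $(\Lambda/\eta)^{O(1)}/\varepsilon$, with $O(n)$ storage (Section IV). Exact hub labels have size $(\Lambda/\eta)^{O(1)}$ (Section V).
- **All undirected graphs.** If $W=n^{O(1)}$ and $1/\eta=n^{o(1)}$, then 1D ranges have error $n^{o(1)}/\varepsilon$ (Theorems 3.8 and 4.1).

The guarantees concern the new shortest paths, which are $(1+\eta)$-approximate for the original lengths. The exponents hidden in $O(1)$ are large, and we make no claim about practical performance.

The new lengths are built in two steps. We first penalize all edges outside a sparse network of highways, which keeps shortest paths mostly on that network. We then give each highway a small random discount, which leaves few highways competitive between any two places. Canonical paths follow from these two properties.

## II. Preliminaries

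Graphs are connected, simple and undirected, with $n\ge2$ vertices. Logarithms are to base 2. A single vertex counts as a path.

### A. Data model and differential privacy

The graph and its lengths are public. Events lie on edges for 1D queries, and in faces of a fixed embedding for 2D queries. Two datasets are adjacent if they differ by one event. A mechanism is *$\varepsilon$-differentially private* if adjacent datasets give every set of outputs probabilities within a factor $e^\varepsilon$ [9]. Each error bound below holds for any given query with probability at least $1-\delta$, where $\delta\le1/2$.

### B. Partial sums on lists

Build a balanced binary tree over a list of counts. At each node, release the partial sum (*p-sum*) of its leaves plus Laplace noise. The analysis of Chan, Shi and Song [5] gives the following.

**Lemma 2.1.** *Suppose counts are arranged in lists of length $O(n)$, with each count in at most $\kappa$ lists. Noise of scale $O(\kappa\log n/\varepsilon)$ makes the p-sums $\varepsilon$-differentially private. A signed sum of $y$ intervals, disjoint within each list, is then estimated with error*
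$$O\!\left(\tfrac{\kappa}{\varepsilon}\sqrt y\,\log^{1.5}n\,\log\tfrac1\delta\right).$$

### C. Reweightings and covers

An *$\eta$-reweighting* of lengths $\ell$ is a function $\ell'$ with $\ell\le\ell'\le(1+\eta)\ell$ under which shortest paths are unique. We call these shortest paths *geodesics*. By uniqueness, two geodesics that meet do so in one common subpath.

**Definition 2.2.** *An $(h,\kappa)$-cover is a family of geodesics, called canonical paths, such that each vertex lies on at most $\kappa$ of them, and the vertices of each geodesic are covered by at most $h$ of them. When $\kappa=1$, the canonical paths are called roads.*

It suffices to construct covers for unit lengths. Replace each edge $e$ by a path of $\lceil3\ell(e)/\eta\rceil$ unit edges. The resulting graph has $N$ vertices, where $N\ge 1/\eta$ and $\log N=O(\Lambda)$.

Given lengths $w\in[1,1+\eta/3]$ on this graph, let $\ell'(e)$ be $\eta/3$ times the $w$-length of the path replacing $e$. Then
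$$\ell\le\ell'\le(1+\eta/3)^2\ell\le(1+\eta)\ell .$$
Shortest paths between original vertices correspond. Trimming each canonical path to its first and last original vertices turns an $(h,\kappa)$-cover for $w$ into one for $\ell'$.

### D. Two tools

The intersection graph of a family of paths in a planar graph is a string graph, so the following theorem applies to it.

**Lemma 2.3** (Matoušek [15]). *A string graph with $t\ge2$ vertices and $m$ edges has a set of $O(\sqrt m\log(m+2))$ vertices whose removal leaves two parts, each of size at most $2t/3$, with no edge between them.*

The next lemma adapts the satisfiability coding lemma of Paturi, Pudlák and Zane [17], and its proof, to geometric variables.

**Lemma 2.4.** *Let $\mathcal A$ be the set of nonnegative integer solutions of finitely many inequalities $\sum_c a_cx_c\le t$. Suppose that each has nonnegative coefficients, at most $L$ of them nonzero. For $x\in\mathcal A$, let $I(x)$ count the coordinates whose increase by one takes $x$ out of $\mathcal A$. If the $\xi_c$ are independent with $\Pr[\xi_c=i]=2^{-i-1}$ for $i\ge0$, then*
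$$\Pr[\xi\in\mathcal A\text{ and }I(\xi)\ge s]\le2^{-s/L}.$$

Proof: Fix an order $\pi$ of the coordinates, and define $Y_c=\min(\xi_c,\tau_c)$ in that order. Here $\tau_c$ is the largest integer, or $\infty$, allowed by the inequalities whose last variable is $c$, given the earlier coordinates of $Y$.

Let $x\in\mathcal A$, and suppose the earlier coordinates of $Y$ agree with $x$. Then $\tau_c\ge x_c$. The probability that $Y_c=x_c$ is $2^{-x_c-1}$ if $\tau_c>x_c$, and twice that if $\tau_c=x_c$. Therefore $\Pr[Y=x]=\Pr[\xi=x]\,2^{J_\pi(x)}$, where $J_\pi(x)$ counts the coordinates with equality.

Now choose $\pi$ uniformly. A coordinate counted by $I(x)$ is blocked by some inequality, and is last in that inequality with probability at least $1/L$. Thus $\mathbb E_\pi J_\pi(x)\ge I(x)/L$. Jensen's inequality gives
$$\sum_{x\in\mathcal A}\Pr[\xi=x]\,2^{I(x)/L}\le1,$$
and the claim follows. □

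## III. Reweighting and Canonical Paths

Through Section III-E, $G=(V,E)$ is the subdivided graph on $N$ vertices. We write $|P|$ for the number of edges of a path. The distance $d$ and the balls $B(x,r)$ always count edges, while $d_w$ is the distance under lengths $w$. A *scale* is a power of two $D$ with $1\le D<2N$.

**Algorithm 1** Construct new lengths and canonical paths

```
1: For each scale, from largest to smallest, lay sparse highways and
   lengthen every edge not yet on a highway (Sections III-A, III-B).
2: Give each highway an independent random discount (Section III-C).
3: Group geodesics into trees by where they enter certain balls, and
   split the trees into canonical paths (Section III-D).
4: If G is planar, cut these into disjoint roads (Section III-E).
```

### A. Gates

Gates let us treat planar and general graphs together.

**Definition 3.1.** *Let $b\ge8$ be a power of two. A $(b,q,M)$-gate system has, at each scale $D\ge b$, a collection of gates $(p,X)$ with $p\in V$ and $X\subseteq V$. A path $P$ with $|P|\le D$ is served at scale $D$ if, for one of these gates, $P$ lies in $X$ and meets $B(p,5D/b)$. The system also assigns a level $\lambda(P,D)\in\{0,\dots,q\}$ to every path and scale. We require:*

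1. *Every ball of radius $D/b$ meets the sets $X$ of at most $M$ gates of scale $D$.*
2. *If $P'$ is a subpath of $P$ and $D'\le D$, then $\lambda(P',D')\le\lambda(P,D)$.*
3. *If $D\ge b$, $|P|\le D$ and $P$ is not served at scale $D$, then $\lambda(P',D/b)<\lambda(P,D)$ for all subpaths $P'$.*

**Lemma 3.2.** *For every such $b$, a planar graph has a $(b,0,O(b\log N))$-gate system. For every $q\ge1$, any graph has a $(b,q,O(qN^{1/q}\log N))$-gate system.*

Proof: *Planar graphs.* We use separator portals [20], with buffers as in [4]. A breadth-first tree of a planar graph has two root paths whose removal leaves components of at most $2/3$ the original size [14], [20]. Removing these paths one at a time, recursively, gives a decomposition tree of depth $O(\log N)$. Each node is a connected set $C$ with a shortest path $Y_C$ of $G[C]$. Its children are the components of $G[C]-Y_C$.

Put $\rho=D/b$. The *core* of $C$ is $\{x:B(x,2\rho)\subseteq C\}$. For every $\rho$-th vertex $p$ of $Y_C$, create a gate whose set $X$ consists of the core vertices within distance $2D$ of $p$ in $G[C]$.

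Let $|P|\le D$, and take the deepest $C$ whose core contains $P$. Some ball $B(x,2\rho)$ with $x\in P$ meets $Y_C$. Otherwise the union of these balls would lie in one child, whose core would contain $P$. So $x$ is within $3\rho$ of some gate vertex $p$ in $G[C]$, and that gate serves $P$. We can therefore set every level to zero.

If $B(y,\rho)$ meets the core of $C$, it lies inside $C$. This holds for at most one $C$ at each depth. The gates of $C$ whose sets meet this ball have $p$ within $2D+\rho$ of $y$ in $G[C]$. Since $Y_C$ is shortest in $G[C]$, there are $O(b)$ of them.

*General graphs.* The random sampling of Thorup and Zwick [21] gives sets $V=V_0\supseteq\dots\supseteq V_{q+1}=\emptyset$ with the following property. For every $y$ and $j$, only $O(N^{1/q}\log N)$ vertices of $V_j$ are at distance less than $d(y,V_{j+1})$ from $y$.

Let $\lambda(P,D)$ be the largest $j$ with $d(P,V_j)\le5D$. Property 2 is immediate. For each $j$ and $p\in V_j$, create a gate with
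$$X=\{x\in B(p,2D):d(x,V_{j+1})>5D\}.$$
If $X$ meets $B(y,D/b)$, then $d(y,p)\le3D<d(y,V_{j+1})$, which gives Property 1.

Finally let $|P|\le D$ and $j=\lambda(P,D)$. If some $p\in V_j$ is within $5D/b$ of $P$, its gate serves $P$. Otherwise every subpath has level below $j$ at scale $D/b$. □

### B. Sparse highways

Let $\gamma$ be the largest power of $1/2$ not exceeding $\eta/(12\log N)$. Let $b$ be the least power of two with $27\log N/b\le\gamma/128$, so that $b=O(\log^2N/\eta)$. Fix a $(b,q,M)$-gate system.

**Lemma 3.3.** *Let $D\ge8b$ be a scale, $\sigma=D/(4b)$, and $w:E\to[1,2]$. There is a family of $w$-shortest paths, called highways of scale $D$, such that:*

1. *Each ball of radius $\sigma$ meets $O(Mb\log N)$ highways.*
2. *If a path $P$ from $u$ to $v$ is served at scale $D$, and $w':E\to[1,2]$ agrees with $w$ on the highways, then $d_{w'}(u,v)\le w(P)+\gamma D/128$.*

Proof: Treat each gate $(p,X)$ separately. Put $A=X\cap B(p,5D/b)$, and let $f(x)$ be the $w$-distance from $x$ to $A$ inside $G[X]$. For $0\le j\le8b$, layer $j$ consists of the vertices with $\lceil f(x)/\sigma\rceil=j$.

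For $x$ in layer $j\ge1$, let $x^-$ be the first vertex of layer $j-1$ on a path realizing $f(x)$. It exists because $\sigma\ge2$. Moreover,
$$d_w(x,x^-)\le f(x)-f(x^-)\le2\sigma .$$

Place a token of rank zero at every vertex of these layers. Process the layers from $8b$ down to $1$, in two steps each.

- While two tokens in the layer have equal rank and are within $6\sigma$ edges in $G$, merge one into the other. The survivor stays in place and its rank increases by one.
- Move each remaining token from its position $x$ to $x^-$. Lay a highway along a $w$-shortest path of $G$ between these vertices.

A token of rank $i$ accounts for $2^i$ original tokens, so ranks are at most $\log N$.

A highway meeting $B(y,\sigma)$ starts in $X\cap B(y,3\sigma)$. This is possible for at most $M$ gates. For one gate and one layer, the tokens starting in this ball have distinct ranks. This proves the first claim.

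For the second, take a gate serving $P$. Then $f(u)+f(v)\le w(P)\le2D$, so both ends receive tokens. Follow each of these tokens to $A$, walking to the survivor whenever the token is merged into another. Each token makes at most $\log N$ such jumps. A jump uses at most $6\sigma$ edges and changes $f$ by at most $\sigma$.

The highways followed thus have total length at most $w(P)+2\sigma\log N$. The jumps have $w'$-length at most $24\sigma\log N$. Joining the two final vertices through $p$ costs at most $80\sigma$. The total excess over $w(P)$ is at most $106\sigma\log N\le27(D/b)\log N\le\gamma D/128$. □

Start with every length equal to $1+\gamma$. For the scales $D\ge8b$ in decreasing order, apply Lemma 3.3 to the current lengths. Then add $\gamma$ to each edge that lies on no highway laid so far. Call the final lengths $w_1$. There are at most $\log N$ rounds, so $1+\gamma\le w_1\le1+\eta/6$.

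Let $\mathrm{off}_D(P)$ count the edges of $P$ on no highway of scale at least $D$. Each such edge is lengthened in round $D$, while a highway keeps its length once it is laid. Lemma 3.3 therefore gives, for every $u$–$v$ path $P$ served at a scale $D\ge8b$,
$$w_1(P)\ \ge\ d_{w_1}(u,v)+\gamma\big(\mathrm{off}_D(P)-D/128\big).\tag{1}$$

### C. Random discounts and confluence

Many highways, far from each other, may still offer almost equally short routes between two places. We break these near-ties with discounts that have exponential tails, as in random-shift clustering [16].

**Lemma 3.4** (Confluence). *There are lengths $w:E\to[1,1+\eta/3]$ with unique shortest paths, and a power of two $K$ with $64\le K\le(Mb^{q+1})^{O(1)}$, with the following property. For every scale $D\ge K$ and all $x,y\in V$, there is a set $S_D(x,y)$ of at most $KD$ edges such that every geodesic from $B(x,D/K)$ to $B(y,D/K)$ with at most $D$ edges has at most $D/32$ edges outside $S_D(x,y)$.*

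Proof: *Parameters.* For $D\ge8b^{q+1}$, call a highway *relevant to $D$* if its scale is at least $D/b^q$. A walk of at most $2D$ edges is covered by $O(b^{q+1})$ balls of radius $D/(4b^{q+1})$. By Lemma 3.3, we can choose $L=\Theta(Mb^{q+2}\log^2N)$, with $L\ge b^{q+2}$, such that:

- every such walk meets at most $L$ relevant highways;
- every vertex lies on at most $L$ highways in total.

Let $\beta$ be the largest power of $1/2$ not exceeding $\gamma/(512L\log N)$. Let $K$ be the least power of two that is at least $512L/\beta$. In particular, $K\ge8b^{q+1}$. If $K\ge2N$, there is no scale to consider, and any tie-breaking suffices. Otherwise $L$ and $1/\beta$ are at most $N$, and there are at most $N^2$ highways.

*Discounts.* Give each highway $Z$ an independent variable $\xi_Z$ as in Lemma 2.4, and put
$$w_2(e)=w_1(e)-\beta\sum_{Z\ni e}\xi_Z .$$
With probability at least $1-N^{-2}$, all $\xi_Z\le4\log N$. In that case
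$$1\le w_2\le w_1\le w_2+\gamma/128.\tag{2}$$

*Few highways are critical.* Fix $D\ge K$ and $x,y$ with $d(x,y)\le2D$; for other pairs there is nothing to prove. Let $F(\xi)$ be the least $w_2$-length of an $x$–$y$ walk with at most $2D$ edges. A relevant highway $Z$ is *critical* if increasing $\xi_Z$ by one decreases $F$.

Condition on the variables of the highways that are not relevant. For fixed $t$, the condition $F\ge t$ is a system as in Lemma 2.4, with one inequality for each walk. When $F=t$, every critical highway is counted by $I(\xi)$. Hence
$$\Pr[F=t\text{ and at least }10L\log N\text{ highways are critical}]\le N^{-10}.$$
Under (2), $F$ is a multiple of $\beta$ in $[0,4D]$. There are thus at most $9N^5$ choices of $(D,x,y,t)$. By a union bound, with high probability (2) holds and every triple $(D,x,y)$ has fewer than $10L\log N$ critical highways. Fix such an outcome.

Obtain $w$ from $w_2$ by adding $\beta2^{-i}$ to the $i$-th edge, for $i\ge1$. All $w_2$-lengths are multiples of $\beta$. So $w$-shortest paths are unique and are also $w_2$-shortest.

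Let $S_D(x,y)$ consist of the edges of critical highways with both ends in $B(x,2D)$. A highway was shortest for some lengths in $[1,2]$, so it has at most $8D$ such edges. Thus $|S_D(x,y)|\le80DL\log N\le KD$.

*Edges off relevant highways.* Let $P$ be a geodesic as in the statement. Start with $P$ at scale $D$. Whenever a piece is not served at its scale $D'$, divide it into at most $b$ pieces of at most $D'/b$ edges, and give them scale $D'/b$. Each division lowers the level. We end with served pieces whose scales are at least $D/b^q$ and sum to at most $D$.

A piece $P'$ of scale $D'$ is $w_2$-shortest. By (2), its $w_1$-length exceeds the $w_1$-distance between its ends by at most $\gamma D'/128$. Then (1) gives $\mathrm{off}_{D'}(P')\le D'/64$. So at most $D/64$ edges of $P$ lie on no relevant highway.

*Edges on noncritical highways.* Put $r=D/K$. Extend $P$ by at most $r$ edges at each end to an $x$–$y$ walk. Its $w_2$-length is at most $d_{w_2}(x,y)+8r\le F+8r$. Hence a relevant highway containing more than $8r/\beta$ edges of $P$ is critical. The noncritical relevant highways together contain at most $8rL/\beta\le D/64$ edges of $P$.

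All other edges of $P$ lie on critical highways and inside $B(x,2D)$, so they belong to $S_D(x,y)$. □

From now on, $w$ and $K$ are fixed.

### D. Canonical paths

**Lemma 3.5.** *If $G$ has an $(8K,q',M')$-gate system, then $w$ has an $(h,\kappa)$-cover with $h=O((8K)^{q'+1}\log^2N)$ and $\kappa\le64KM'+1$.*

Proof: Fix a gate $(p,X)$ of this system, of scale $D\ge8K$, and put $B=B(p,D/16)$. An *approach* is a geodesic inside $X$, with at most $D$ edges, that starts outside $B$ and ends in $B(p,D/K)$. Its *entry* is its first vertex in $B$. The part up to the entry is its *stem*, and the part from the entry onward is its *tail*.

By uniqueness, the stems with entry $a$ form a tree $T_a$ rooted at $a$. Decompose each tree into vertex-disjoint heavy paths [19], so that every stem is covered by at most $1+\log N$ of them. The canonical paths are these heavy paths, over all gates, together with all single vertices.

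*Overlap.* A vertex of $B$ lies in at most one tree of the gate. Suppose $x\notin B$ lies in $s$ trees. Taking suffixes gives $s$ approaches from $x$ with distinct entries. Their tails are vertex-disjoint: two geodesics from $x$ to a common vertex coincide up to that vertex, and so would have the same entry.

Each tail has at least $D/16-D/K\ge3D/64$ edges. By Lemma 3.4, at least $D/64$ of them lie in $S_D(x,p)$. Therefore $s\le64K$.

A vertex lies in the sets of at most $M'$ gates of each scale. The heavy paths of one scale thus contain it at most $64KM'$ times. There are at most $\log N$ scales $D\ge8K$, so the overlap is at most $64KM'\log N+1$. Accordingly, the parameter $M'$ in the bound on $\kappa$ must be read as the gate overlap summed over all scales, which is $\log N$ times the value in Definition 3.1. We use this larger value below.

*Covering.* Let $H(D,j)$ be the largest number of canonical paths needed for a geodesic $P$ with $|P|\le D$ and $\lambda(P,D)\le j$. For $D<8K$, single vertices give $H(D,j)\le8K$.

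Let $D\ge8K$. If $P$ is served, it contains a vertex of $B(p,D/K)$. Its parts before its first vertex in $B$ and after its last vertex in $B$ are therefore stems, or are empty. The part between these two vertices has at most $D/4$ edges, because its ends lie in $B$ and lengths lie in $[1,2]$.

If $P$ is not served, divide it into at most $8K$ pieces of scale $D/(8K)$, all of lower level. Consequently
$$H(D,j)\le\max\big\{\,2(1+\log N)+H(D/4,j),\ \ 8K\cdot H(D/(8K),j-1)\,\big\},$$
where the second term is absent for $j=0$. The first step can be repeated $O(\log N)$ times. It follows that $H(D,j)=O((8K)^{j+1}\log^2N)$. □

### E. Disjoint roads in planar graphs

**Lemma 3.6.** *If $G$ is planar and $w$ has an $(h,\kappa)$-cover, then it has an $(h(K\kappa\log N)^{O(1)},1)$-cover.*

Proof: Let $\mathcal I$ be the intersection graph of the canonical paths. It has at most $N^2$ vertices. We show that all its subgraphs are sparse.

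*Closed walks of length four.* Choose a common vertex for each intersecting pair of paths. A closed walk $P_1P_2P_3P_4$ in $\mathcal I$ then determines four *sides*. The side on $P_i$ joins its chosen vertices with $P_{i-1}$ and $P_{i+1}$.

Fix $P_1,P_2,P_3$. We count the choices of $P_4$ whose side has the most edges, say $s$. One end of this side lies on $P_1$, within $s$ steps of the vertex chosen for $P_1,P_2$. The other lies on $P_3$, within $s$ steps of the vertex chosen for $P_2,P_3$.

There are at most $(2K+1)\kappa$ choices with $s\le K$. Otherwise, let $D$ be the scale with $D/2<s\le D$. On each of $P_1$ and $P_3$, mark every $(D/K)$-th vertex within $D$ steps of the chosen vertex. The side joins $B(x,D/K)$ to $B(y,D/K)$ for one of at most $(2K+1)^2$ pairs of marks $x,y$.

By Lemma 3.4, the side has at least $D/4$ edges in $S_D(x,y)$. Each edge is on at most $\kappa$ canonical paths, so each pair of marks allows at most $4K\kappa$ choices. Over all scales, there are at most $K_1=O(K^3\kappa\log N)$ choices of $P_4$.

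A subgraph of $\mathcal I$ with $t$ vertices and $m$ edges therefore has at most $4K_1t^3$ closed walks of length four. It has at least $(2m/t)^4$, since its largest adjacency eigenvalue is at least $2m/t$. Hence $m\le K_1^{1/4}t^{7/4}$.

*From subquadratic to linear.* We follow the separator argument of Fox and Pach [11]. By Lemma 2.3, an induced subgraph on $t$ vertices has a separator of size $O(K_1^{1/8}t^{7/8}\log N)$. This is at most $t/(12\log N)$ whenever $t\ge t_0$, for a suitable $t_0=O(K_1\log^{16}N)$.

Add the separator to both parts, and recurse until all parts have fewer than $t_0$ vertices. Each step reduces the size of a part by a factor of at least $4/3$, so the depth is $O(\log N)$. The total size grows by a factor of at most $1+1/(12\log N)$ per level, and so stays $O(t)$. Every edge survives in some part, which gives $m=O(t_0t)$.

By repeatedly removing a vertex of least degree, we can now order the canonical paths so that each meets at most $\Delta=O(t_0)$ earlier ones.

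*Roads.* Assign every vertex of $G$ to the earliest canonical path containing it. Each earlier path removes one subpath from a given canonical path. So the vertices assigned to that path form at most $\Delta+1$ subpaths, which we take as roads.

The vertices of a canonical path are assigned to at most $\Delta+1$ paths. They are thus covered by at most $(\Delta+1)^2$ roads. □

### F. The structure theorems

We return to the original graph, with lengths in $[1,W]$ and $\Lambda=\log(2nW/\eta)$.

**Theorem 3.7.** *Every planar graph has an $\eta$-reweighting and a partition of its vertices into geodesics, such that each geodesic meets at most $h=(\Lambda/\eta)^{O(1)}$ of the parts.*

Proof: Use the planar gates of Lemma 3.2 in Lemmas 3.4 and 3.5, with $q=q'=0$. Every parameter is then $(\Lambda/\eta)^{O(1)}$. Apply Lemma 3.6 and the reduction of Section II-C. □

**Theorem 3.8.** *Every graph has an $\eta$-reweighting with an $(h,\kappa)$-cover, where*
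$$h,\kappa\le2^{O(\Lambda^{3/4}\log^{1/4}(\Lambda/\eta))}.$$
*Both are $n^{o(1)}$ when $W=n^{O(1)}$ and $1/\eta=n^{o(1)}$.*

Proof: Use the general gates of Lemma 3.2, and note that $\log b=O(\log N)$. Taking $q=\lceil\sqrt{\log N/\log b}\,\rceil$ gives $\log K=O(\sqrt{\log N\log b})$. Taking $q'=\lceil\sqrt{\log N/\log K}\,\rceil$ then gives $\log h,\log\kappa=O(\sqrt{\log N\log K})$. □

Both constructions run in randomized time polynomial in $n$, $W$ and $1/\eta$.

**Observation 3.9.** *In Theorem 3.7, $h=\Omega(1/\eta)$ can be necessary.*

Proof: Take the $s\times s$ unit grid with $s=\lfloor2/\eta\rfloor$. After reweighting, a row or column has length less than $s+1$, so it remains a geodesic. Disjoint paths contain fewer than $s^2$ of the $2s(s-1)$ edges. Some row or column therefore has more than $(s-2)/2$ edges on no road, and meets more than $s/2$ roads. □

## IV. Private Range Query Algorithms

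Fix the reweighting and cover of Theorem 3.7 or 3.8. They depend only on public information, so they use none of the privacy budget.

**Theorem 4.1.** *There is an $\varepsilon$-differentially private release from which the count on any simple path made of $k$ geodesics is estimated with error*
$$O\!\left(\tfrac\kappa\varepsilon\sqrt{kh}\,\log^{1.5}n\,\log\tfrac1\delta\right).$$
*For planar graphs, $\kappa=1$, $h=(\Lambda/\eta)^{O(1)}$, and the release has $O(n)$ p-sums.*

Proof: Make one list from the edges of each canonical path, and one list from each single edge. A geodesic meets each canonical path in a subpath. Its edges therefore split into at most $h$ intervals of canonical paths and at most $h-1$ single edges. Apply Lemma 2.1. □

**2D Range Queries.** The differential forms of [13], [18] route the count of each face along a spanning tree of the dual graph. As noted in [13], long dual paths increase the noise. Disjoint roads allow a dual tree that every range boundary crosses only a few times.

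**Theorem 4.2.** *For a plane graph reweighted as in Theorem 3.7, there is an $\varepsilon$-differentially private release of $O(n)$ p-sums with the following property. For any set $U$ of faces whose boundary edges are covered by $k\ge1$ geodesics, the count in $U$ is estimated with error*
$$O\!\left(\tfrac1\varepsilon\sqrt{kh}\,\log^{1.5}n\,\log\tfrac1\delta\right).$$

Proof: The roads form a forest, which we extend to a spanning tree $T$. The duals of the edges outside $T$ form a spanning tree $T^*$ of the dual graph. List the faces in the order of their first visits by a depth-first tour of $T^*$.

Each geodesic has fewer than $h$ edges outside $T$. The tour therefore crosses the boundary of $U$ at most $2kh$ times, and $U$ is a union of at most $kh+1$ intervals of the list. Apply Lemma 2.1. □

## V. Distributed Operation

In the planar case, each road can maintain its own p-sums for 1D queries, and a query on a geodesic involves at most $h$ roads and the edges joining them. The same structure lets two devices find their exact distance in the new metric from short labels.

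A *hub labeling* assigns a set $H(v)$ to each vertex, so that $H(u)\cap H(v)$ contains a vertex of the $u$–$v$ geodesic for all $u,v$. Each vertex stores its distances to its hubs.

**Theorem 5.1.** *A planar graph reweighted as in Theorem 3.7 has a hub labeling with $|H(v)|=O(h\log^6n)$ for every $v$.*

Proof: A geodesic consists of at most $h$ runs along roads. If two geodesics meet, two of their runs overlap, so one geodesic contains an end of a run of the other.

Put $\tau=ch\log^4n$ for a large constant $c$. Process a set $\mathcal E$ of $t$ geodesics as follows. While some vertex lies on at least $t/\tau$ remaining members, add it to the label of every vertex of $\bigcup\mathcal E$, and discard the members through it. The ends of each discarded geodesic now share a hub on it. At most $\tau$ hubs are added.

The remaining geodesics have at most $2ht^2/\tau$ intersecting pairs. By Lemma 2.3, setting aside at most $t/(10\log n)$ of them leaves two families of size at most $2t/3$ with no vertex in common. Recurse on both families.

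The recursion has at most $5\log n$ levels, and each vertex takes part in at most one call per level. Each label thus gains $O(\tau\log n)$ hubs, and at most half of the geodesics are set aside. Start with all geodesics and repeat on those set aside. After $O(\log n)$ repetitions, none remains. □

## VI. Conclusion

For polynomially bounded lengths, the polynomial error of private range counting on shortest paths depends on the precise values of those lengths. A one percent change reduces it to a polylogarithmic error in planar graphs, and to $n^{o(1)}$ in all undirected graphs.

Three questions remain open. We do not know whether the dependence on $\log W$ can be removed, what the correct power of $1/\eta$ is, or whether general graphs admit disjoint roads with $h=n^{o(1)}$.
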